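\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diam}{diam}

\title{Distributed Convex Optimization With Limited Communications:\\ Beyond the Radius of the Feasible Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm called \emph{distributed perturbed dual averaging} (DPDA) is introduced for minimizing an average of Lipschitz convex functions over a network. Suppose that each node evaluates one subgradient per time slot and that averaging a vector takes $\tau$ slots. On a set of radius $R$, distributed coordinate dual averaging has error of order $R\sqrt{\tau/T}$ after $T$ slots, and primal--dual methods have error of order $R/\sqrt T+R\tau/T$. For the Euclidean norm, we show that $R$ can be replaced in either term by an effective radius that decreases with time, using network averages only. Up to logarithms, the error becomes $R(\sqrt d+\tau)/T$ on every feasible set in $\R^d$, and $\sqrt\tau/T+(\tau/T)^{3/2}$ on the simplex. If the nodes can also relay sparsified subgradients, both terms improve at once. On $\ell_p$ balls with $1\le p\le2$ and a network of diameter $D$, the error is then $T^{-1/p}+(D/T)^{1/p+1/2}$ up to logarithms. A matching lower bound is proved for all randomized algorithms in high dimension, on a class of networks that includes rings and grids.
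\end{abstract}

\section{Introduction}

In the consensus problem, $n$ nodes minimize the average of their local convex functions by exchanging messages with their neighbors. Duchi et al.~\cite{duchi} analyzed a distributed form of dual averaging for this problem. Rao, Rini and Goldsmith~\cite{rao} extended it to nodes that share only a few coordinates at a time. Their distributed coordinate dual averaging (DCDA) algorithm is analyzed in \cite[Th.~1]{rao}. For $L$-Lipschitz functions on a set of radius $R$, that theorem leads to an error of order $LR\sqrt{\tau/T}$, where $\tau$ is the time that the sharing scheme needs to average a vector.

Primal--dual methods separate the cost of the network from the cost of the subgradients. For the Euclidean norm, the methods of Lan et al.~\cite{lan} and Scaman et al.~\cite{scaman} have error of order
\begin{equation}\label{eq:known}
LR\Big(\frac1{\sqrt T}+\frac\tau T\Big).
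\end{equation}
Kovalev et al.~\cite{kovalev} obtain a bound of this form on time-varying networks. The matching lower bounds \cite{arjevani,scaman,kovalev} concern Euclidean balls whose dimension grows with $T$. They leave room for improvement on other sets, and on the ball when $T$ exceeds the dimension.

For a single machine, Guzm\'an~\cite{guzman} asked whether a feasible set much smaller than its enclosing ball permits faster rates. Nearly optimal rates for this nondual setting were recently obtained by Bullins et al.~\cite{bullins} and by Mart\'inez-Rubio and Guzm\'an~\cite{stable}. These are the closest earlier works, and we claim nothing new for $n=1$. The idea of counting oracle calls through the movement of a center of nested convex sets is that of \cite{stable}. A single-machine method can be run on a network by averaging after every oracle call, which gives error $\tilde O(L\tau/T)$ on the simplex. Smooth counterparts \cite{smooth}, combined with exact local proximal steps, are a natural route to fewer rounds, and the exponent $3/2$ found below is familiar from matrix games \cite{kornowski,karmarkar}. The difficulty addressed here is to save rounds and subgradients together.

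Several of our tools are borrowed. The center that we use is a regularized Gaussian version of the Steiner point of Bubeck et al.~\cite{bubeck} and of its functional form due to Sellke~\cite{sellke}. Primal--dual cuts come from projective splitting \cite{eckstein}, and the output is read from an accuracy certificate as in \cite{nor}. The lower bound combines the function of Nemirovski~\cite{nemirovski}, the alternating chain of \cite{arjevani}, and pointer chasing \cite{nisan}.

\smallskip\noindent{\bf Contributions:}
We define effective radii $R_k\le R$ and prove that, up to logarithms, \eqref{eq:known} can be improved to
\begin{equation}\label{eq:new}
L\Big(\frac{R_T}{\sqrt T}+\frac{R_K}{K}\Big),
\end{equation}
where $K$ is the number of communication rounds. Either term of \eqref{eq:new} is attained under the sharing schemes of \cite{rao}, with the other term no larger than in \eqref{eq:known}. Both are attained together when subgradients can be relayed, and the resulting rate is minimax optimal on high-dimensional $\ell_p$ balls. The main new step is a local routine (L\"em.~\ref{lem:local}) that replaces a proximal step. It returns an affine function that need not lie below the local objective, but that can be used as if it did.

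\section{Problem formulation}

Let $G$ be a connected graph with $n\ge2$ nodes and diameter $D$. Let $\X\subset\R^d$ be a compact convex set of radius $R=\min_{z\in\X}\max_{x\in\X}\|x-z\|>0$, where $\|\cdot\|$ is the Euclidean norm. Node $i$ holds a convex function $f_i$, and $x^*$ minimizes
\[
f(x)=\frac1n\sum_{i=1}^n f_i(x)
\]
over $\X$. This is the normalization used in the proofs of \cite{rao}. A \emph{query} at $x\in\X$ returns $f_i(x)$ and a subgradient of norm at most $L$. In each slot a node may make one query and then broadcast $m$ numbers to its neighbors. Other local computation is not counted.

A bar denotes an average over the nodes. For $\lambda,y\in(\R^d)^n$ we write $\ip\lambda y=\frac1n\sum_i\ip{\lambda_i}{y_i}$, use the corresponding norm, and put
\[
\Lambda=\{\lambda:\ \bar\lambda=0,\ \|\lambda\|\le L\}.
\]

\smallskip\noindent{\bf The effective radius:}
Let $\xi$ be a standard Gaussian vector, $W(S)=\E\max_{s\in S}\ip\xi s$ the Gaussian width of $S$, and $B_p$ the unit $\ell_p$ ball. For real $k\ge1$ let $\kappa_k=2+\sqrt{2\ln 2k}$ and
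\begin{equation}\label{eq:radius}
R_k=\min\Big\{r+\frac{\kappa_kW(S)}{\sqrt k}:\ \X\subset S+rB_2,\ r\ge0,\ S\text{ compact convex}\Big\},\qquad \delta_k=\frac{R_k}{\sqrt k}.
\end{equation}
The minimum exists by Blaschke's selection theorem. Taking $S$ to be a point or $\X$ itself gives
\begin{equation}\label{eq:easy}
R_k\le\min\{R,\ \kappa_kW(\X)/\sqrt k\},\qquad W(\X)\le R\sqrt d .
\end{equation}

\smallskip\noindent{\bf The DPDA algorithm:}
For an optimal pair $(S,r)$ in \eqref{eq:radius}, define the random proximal function
\[
\psi^k_\xi(x)=\frac1{k\delta_k}\min_{s\in S}\Big[\frac{\|x-s\|^2}{2\delta_k}+\kappa_k\max_{s'\in S}\ip\xi{s'-s}\Big].
\]
Fix positive integers $K$ and $b$, let $J=bK$, and let $\psi=\psi^J_\xi+\psi^K_{\xi'}$ with $\xi,\xi'$ independent. A \emph{potential} is a proper closed convex function $\Psi:\X\to(-\infty,\infty]$. Its value and its center are
\[
\V(\Psi)=\E\min_\X(\Psi+\psi),\qquad \Pi(\Psi)=\E\argmin_\X(\Psi+\psi).
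\]
Both are deterministic. The map $\Pi$ takes the place of the proximal projection of dual averaging.

The algorithm runs for at most $K$ rounds. A round begins with a common point $z$ and multipliers $\nu_i$ with $\bar\nu=0$. For a parameter $\rho>0$, node $i$ sets
\[
q_i(y)=\tfrac\rho2\|y-z\|^2-\ip{\nu_i}y .
\]
With $N$ queries it computes a point $y_i\in\X$, a convex model $\check f_i\le f_i$ and an affine function $\ell_i$ such that
\begin{equation}\label{eq:L1}
f_i(y_i)+q_i(y_i)\le\min_\X(\ell_i+q_i)+\epsilon_0 .
\end{equation}
Two local routines are constructed in App.~A:

\noindent$-$ {\bf plain routine:} $N\ge2$ is arbitrary, $\check f_i=\ell_i$ and $\epsilon_0=8L^2/(\rho N)$.

\noindent$-$ {\bf perturbed routine:} $N=3+b\lceil\log_2 2J\rceil$ and $\epsilon_0=4L\delta_J$. The routine is given a potential $\Psi$. The model is a maximum of at most $N$ tangents of $f_i$, and
\begin{equation}\label{eq:L2}
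\V\big(\Psi+a(\check f_i-\ell_i)\big)=\V(\Psi),\qquad a=\frac1{4LK\delta_J}.
\end{equation}

The algorithm has three modes. The first one keeps the models private.

\noindent$-$ {\bf private mode:} initially $z$ is the center of $\X$, $\nu=0$ and $\Psi_i=0$. Node $i$ runs the perturbed routine with $\Psi_i$ and computes $x_i=\argmin_\X(\ell_i+q_i)$. The updates are
\[
\Psi_i\leftarrow\Psi_i+a(\check f_i-\ell_i),\qquad z\leftarrow\bar x,\qquad \nu_i\leftarrow\nu_i-\rho(y_i-\bar y).
\]
The output $\hat x$ is the mean of $\bar y$ over the $K$ rounds.

The other two modes maintain a common set, starting from $C_0=\X\times\Lambda$. In round $k$, the pair $(z,\nu)$ is the expected minimizer of $\psi(x)+\|\lambda\|^2/(2L^2)$ over $C_{k-1}$. For a target accuracy $\epsilon$, the local results $y_i^k,\check f_i^k$ define
\[
H_k(x,\lambda)=\frac1n\sum_i\big[\check f^k_i(x)-f_i(y^k_i)\big]+\ip\lambda{y^k},\qquad C_k=C_{k-1}\cap\{H_k\le-\epsilon\}.
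\]
Once $C_k$ is empty, the nodes find a probability vector $\pi$ with $\sum_l\pi_lH_l\ge-\epsilon$ on $C_0$. They output $\hat x=\sum_l\pi_l\bar y^l$.

\noindent$-$ {\bf averaged mode:} $b=1$ and the plain routine is used.

\noindent$-$ {\bf relayed mode:} the perturbed routine is used with the potential $\Psi^{k-1}$, where
\[
\Psi^k(x)=\min\{\|\lambda\|^2/(2L^2):(x,\lambda)\in C_k\}.
\]
Each node sends $\check f_i$, $y_i$ and $f_i(y_i)$ to all the others.

\section{Main results}

The first theorem bounds the error in terms of rounds and queries, for any way of carrying out the communication.

\begin{thm}\label{thm:main}
For suitable $\rho$ and $\epsilon$, the DPDA algorithm ends within $K$ rounds and all nodes output the same $\hat x\in\X$, with
\begin{align}
f(\hat x)-f(x^*)&\le L\Big(\frac{12R_J}{\sqrt J}+\frac RK\Big)&&\text{in the private mode,}\label{eq:A}\\
f(\hat x)-f(x^*)&\le 29LR_K\Big(\frac1{\sqrt{KN}}+\frac1K\Big)&&\text{in the averaged mode,}\label{eq:B}\\
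f(\hat x)-f(x^*)&\le 14L\Big(\frac{R_J}{\sqrt J}+\frac{R_K}K\Big)&&\text{in the relayed mode.}\label{eq:C}
\end{align}
The communication in round $k$ consists of averaging $2d$ numbers in the private mode and $2d+k+1$ numbers in the averaged mode.
\end{thm}

As in \cite[Th.~1]{rao}, each bound is the sum of an optimization error and a network penalty. The next two lemmas convert rounds into time.

\begin{lem}[Tree sharing scheme]\label{lem:tree}
Let $\tau=2(D+\lceil d/m\rceil)$ and $T\ge\tau$. Within $T$ slots, the private mode has error
\begin{equation}\label{eq:timeA}
O\Big(\frac{LR_T\log T}{\sqrt T}+\frac{LR\tau}T\Big).
\end{equation}
If $T\le d\tau$, the averaged mode has error
\begin{equation}\label{eq:timeB}
O\Big(LR_{T/\tau}\Big(\frac1{\sqrt T}+\frac\tau T\Big)\Big).
\end{equation}
If $m\ge nd$ and $T\ge D'=D+\log_2T$, the relayed mode has error
\begin{equation}\label{eq:timeC}
O\Big(\frac{LR_T\log T}{\sqrt T}+\frac{LR_{T/D'}D'}T\Big).
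\end{equation}
\end{lem}

By \eqref{eq:easy}, the bound \eqref{eq:timeA} is $O(LR(\sqrt d\log^{3/2}T+\tau)/T)$ on every feasible set. When $m\le\sqrt d$ this is $\tilde O(LR\tau/T)$, so the term $T^{-1/2}$ in \eqref{eq:known} disappears. The bound \eqref{eq:timeB} is \eqref{eq:known} with a smaller radius and no extra logarithm. Its restriction on $T$ costs little, since beyond $T=d\tau$ the center-of-gravity method already converges geometrically in $T/(d\tau)$.

\begin{lem}[Static, round robin and randomized schemes]\label{lem:gossip}
Suppose that the only communication is the multiplication of coordinate $k$ by a doubly stochastic matrix $P^k(t)$ in slot $t$, as in \cite{rao}. Let $\sigma_2$ denote the second singular value. Then \eqref{eq:timeA} and \eqref{eq:timeB} hold with $\tau$ of the following order:

\noindent$-$ $\log(ndT)/(1-\max_k\sigma_2(P^k))$, if $P^k(t)=P^k$;

\noindent$-$ $\lceil d/m\rceil\log(ndT)/(1-\sigma_2(P))$, if blocks of $m$ coordinates are mixed by $P$ in turn;

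\noindent$-$ $\log(ndT/\beta)/(1-\max_k\sigma_2(\E[P^k(t)^\top P^k(t)]))$, with probability $1-\beta$, if the matrices are i.i.d.\ in time.
\end{lem}

The next theorem identifies the minimax rate on a family of sets. We call $G$ \emph{$\theta$-spread} if it contains two disjoint sets of at least $\theta n$ nodes each, at distance at least $\theta D$ from one another. Complete graphs, rings and planar grids are $\theta$-spread for an absolute constant $\theta$.

\begin{thm}\label{thm:minimax}
Let $\X=B_p$ with $1\le p\le2$, or let $\X$ be the probability simplex and $p=1$. For $T\ge D$ put
\[
\mathcal E=L\big(T^{-1/p}+(D/T)^{1/p+1/2}\big).
\]
(i) If $m\ge n\min\{d,T^{2/(2-p)}\}$, the relayed mode, with messages sparsified if necessary, has error at most $\mathcal E\cdot\mathrm{polylog}(2dT)$. For $p=2$ the minimum is read as $d$.

\noindent(ii) Let $G$ be $\theta$-spread and $d\ge CnT^7\log(2nT)$, where $C$ is an absolute constant. For every randomized algorithm and every node, there is an instance on which the output of that node has expected error at least $c_\theta\mathcal E$, with $c_\theta>0$ depending only on $\theta$. This holds even for messages of unlimited length.
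\end{thm}

For $p=2$ the rate is \eqref{eq:known}. For every $p<2$ both exponents are strictly better.

\subsection{Variations of the DPDA algorithm}

The first variation removes the dimension from the length of the relayed messages.

\begin{lem}[Sparsified communication]\label{lem:sparse}
In the averaged and relayed modes, $H_k$ may be replaced by any common continuous convex $\tilde H_k$ with $|\tilde H_k-H_k|\le\eta$ on $C_0$, at an additional error of $2\eta$. In particular, let $\X\subset B_p$ with $p<2$. Relaying only the $s$ largest coordinates of each subgradient and of each $y_i$ adds $O(Ls^{1/2-1/p})$ to \eqref{eq:C}.
\end{lem}

The second variation covers the other norms allowed in \cite{rao}. It is a single-machine method in the manner of \cite{stable}, run with one average per query, and it does not separate the two costs.

\begin{lem}[General norms]\label{lem:norm}
Let $\|\cdot\|_\circ\le\|\cdot\|$ be a norm, and let the subgradients have dual norm at most $L$. Suppose that $\X\subset S+Y$ with $S,Y$ compact convex. Suppose also that $\psi_0:Y\to[0,r^2/2]$ is continuous and $1$-strongly convex for $\|\cdot\|_\circ$. Then $K$ rounds, each with one query and one average, give error at most
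\[
4L\big(r/\sqrt K+\kappa_KW(S)/K\big).
\]
\end{lem}

The choice $S=\{0\}$ recovers the DCDA rate.

\section{Examples}

The table compares the proved bounds on the unit ball and on the simplex, which is the feasible set of the robust regression problem in \cite{rao}. Here $L=1$ in the Euclidean norm, $\tau\le T\le d\tau$, and logarithms are omitted. No simulations are reported.

\begin{center}
\begin{tabular}{l|c|c}
 & unit ball & simplex\\\hline
DCDA \cite{rao} & $\sqrt{\tau/T}$ & $\sqrt{\tau/T}$\\
primal--dual \cite{lan,scaman} & $1/\sqrt T+\tau/T$ & $1/\sqrt T+\tau/T$\\
one average per query (Lem.~\ref{lem:norm}) & $\sqrt{\tau/T}$ & $\tau/T$\\\hline
DPDA, private & $(\sqrt d+\tau)/T$ & $\tau/T$\\
DPDA, averaged & $1/\sqrt T+\tau/T$ & $\sqrt\tau/T+(\tau/T)^{3/2}$\\
DPDA, relayed & $(\sqrt d+D)/T$ & $1/T+(D/T)^{3/2}$
\end{tabular}
\end{center}

\noindent{\bf Ball:} Take a complete graph with $m=\sqrt d$ and $T=d^{3/2}$. The DCDA bound is $d^{-1/2}$, the primal--dual bound is $d^{-3/4}$, and the private mode gives $d^{-1}$.

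\noindent{\bf Simplex:} Take a ring with $\tau\asymp D=T^{1/3}$. The three earlier approaches give $T^{-1/3}$, $T^{-1/2}$ and $T^{-2/3}$. The averaged mode gives $T^{-5/6}$. The relayed mode gives $T^{-1}$, which is optimal in high dimension.

\section{Conclusion}

Both terms of the best previous rate for nonsmooth consensus optimization can be lowered by using the shape and the dimension of the feasible set. On high-dimensional $\ell_p$ balls the resulting rate is optimal up to logarithms.

The results have limits. Th.~\ref{thm:main} uses the Euclidean norm, exact subgradients and function values. The local work involves Gaussian expectations of convex programs, and we do not bound its running time. We do not claim that the dependence on $m$ is optimal, and we leave open whether both terms of \eqref{eq:new} can be attained by averaging alone.

\begin{thebibliography}{99}\small
\bibitem{duchi} J.~Duchi, A.~Agarwal and M.~Wainwright, ``Dual averaging for distributed optimization: Convergence analysis and network scaling,'' \emph{IEEE Trans. Automat. Control}, 2012.
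\bibitem{rao} M.~Rao, S.~Rini and A.~Goldsmith, ``Distributed convex optimization with limited communications,'' arXiv, 2018.
\bibitem{lan} G.~Lan, S.~Lee and Y.~Zhou, ``Communication-efficient algorithms for decentralized and stochastic optimization,'' \emph{Math. Program.}, 2020.
\bibitem{scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T.~Lee and L.~Massouli\'e, ``Optimal algorithms for non-smooth distributed optimization in networks,'' \emph{NeurIPS}, 2018.
\bibitem{kovalev} D.~Kovalev, E.~Borodich, A.~Gasnikov and D.~Feoktistov, ``Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks,'' \emph{NeurIPS}, 2024.
\bibitem{arjevani} Y.~Arjevani and O.~Shamir, ``Communication complexity of distributed convex learning and optimization,'' \emph{NeurIPS}, 2015.
\bibitem{guzman} C.~Guzm\'an, ``Open problem: The oracle complexity of smooth convex optimization in nonstandard settings,'' \emph{COLT}, 2015.
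\bibitem{bullins} B.~Bullins, C.~Guzm\'an, D.~Mart\'inez-Rubio and M.~Molina, ``The first-order oracle complexity of Lipschitz convex optimization in nondual settings,'' arXiv:2609.20687, 2026.
\bibitem{stable} D.~Mart\'inez-Rubio and C.~Guzm\'an, ``Stable movement for nondual Lipschitz convex optimization: Efficiency and nearly optimal oracle rates,'' arXiv:2609.20701, 2026.
\bibitem{smooth} ``Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization,'' as cited in \cite{stable}.
\bibitem{kornowski} G.~Kornowski and O.~Shamir, ``The oracle complexity of simplex-based matrix games,'' \emph{COLT}, 2025.
\bibitem{karmarkar} I.~Karmarkar, L.~O'Carroll and A.~Sidford, ``Solving matrix games with near-optimal matvec complexity,'' arXiv, 2026.
\bibitem{bubeck} S.~Bubeck, B.~Klartag, Y.~T.~Lee, Y.~Li and M.~Sellke, ``Chasing nested convex bodies nearly optimally,'' \emph{SODA}, 2020.
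\bibitem{sellke} M.~Sellke, ``Chasing convex bodies optimally,'' \emph{SODA}, 2020.
\bibitem{eckstein} J.~Eckstein and B.~F.~Svaiter, ``A family of projective splitting methods for the sum of two maximal monotone operators,'' \emph{Math. Program.}, 2008.
\bibitem{nor} A.~Nemirovski, S.~Onn and U.~Rothblum, ``Accuracy certificates for computational problems with convex structure,'' \emph{Math. Oper. Res.}, 2010.
\bibitem{nemirovski} A.~Nemirovski, ``On parallel complexity of nonsmooth convex optimization,'' \emph{J. Complexity}, 1994.
\bibitem{nisan} N.~Nisan and A.~Wigderson, ``Rounds in communication complexity revisited,'' \emph{SIAM J. Comput.}, 1993.
\bibitem{bach} F.~Bach, ``Duality between subgradient and conditional gradient methods,'' \emph{SIAM J. Optim.}, 2015.
\end{thebibliography}

\newpage
\begin{center}{\bf\Large APPENDIX}\end{center}

\subsection*{Appendix A: Proof of Th.~\ref{thm:main}}

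We first bound the movement of the center, then construct the local routines, and finally analyze the three modes.

Let $(S,r)$ be optimal in \eqref{eq:radius}. For $s,s'\in S$ we have $W(S)\ge\E\max\{\ip\xi s,\ip\xi{s'}\}=\|s-s'\|/\sqrt{2\pi}$. Since $\kappa_k>\sqrt{2\pi}$,
\begin{equation}\label{eq:diam}
\diam S\le\kappa_kW(S)\le k\delta_k,\qquad R\le\diam\X\le\kappa_kW(S)+2r\le2k\delta_k .
\end{equation}

\begin{lem}\label{lem:move}
The function $\psi$ is convex and nonnegative, and $\E\psi(x)\le2$ on $\X$. For each potential $\Psi$, the minimizer of $\Psi+\psi$ is almost surely unique. If $\Psi\le\Psi'$ are potentials and $\Delta=\V(\Psi')-\V(\Psi)$, then
\begin{equation}\label{eq:move}
\|\Pi(\Psi')-\Pi(\Psi)\|\le\delta_k(1+2k\Delta)\qquad\text{for }k\in\{J,K\}.
\end{equation}
\end{lem}

\begin{proof}
Write $\delta=\delta_k$ and $\kappa=\kappa_k$. The function $\psi^k_\xi$ is nonnegative, and it is convex as a partial minimum of a jointly convex function. Given $x\in\X$, choose $s\in S$ within distance $r$ of $x$. As $r\le\sqrt k\delta$,
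\[
k\delta\,\E\psi^k_\xi(x)\le\frac{r^2}{2\delta}+\kappa W(S)\le\sqrt k\,r+\kappa W(S)=k\delta .
\]

For the remaining claims, condition on the other summand of $\psi$ and absorb it into $\Psi$ and $\Psi'$. The conditional form of \eqref{eq:move} can then be averaged, so it suffices to treat $\psi=\psi^k_\xi$. Let
\[
M(\xi)=\min_{s\in S,\ s+v\in\X}\Big[k\delta\,\Psi(s+v)+\frac{\|v\|^2}{2\delta}-\kappa\ip\xi s\Big],
\]
with minimizer $(s,v)$. Define $M'$ and $(s',v')$ in the same way from $\Psi'$. The vector $v$ is unique by strict convexity. The function $M$ is concave and Lipschitz, and $\nabla M=-\kappa s$ wherever it is differentiable. Hence $s+v$ is almost surely unique.

Put $Q=M'-M$, so that $\E Q=k\delta\Delta$. Strong convexity in $v$ and the inequality $\Psi'\ge\Psi$ give $Q\ge\|v'-v\|^2/(2\delta)$. Therefore $Q\ge0$ and
\[
\|\E(v'-v)\|\le\E Q+\delta/2 .
\]

Next fix a unit vector $e$ and let $t=\ip e\xi$. Let $\chi(t)$ equal $1$ for $t\le\kappa-2$, equal $0$ for $t\ge\kappa-1$, and be linear in between. Then $t\chi-\chi'\le\kappa$. Gaussian integration by parts and $Q\ge0$ give
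\[
\E[\chi\,\partial_eQ]=\E[(t\chi-\chi')Q]\le\kappa\,\E Q .
\]
Since $\partial_eQ=\kappa\ip e{s-s'}$, it follows from \eqref{eq:diam} that
\[
\ip e{\E(s-s')}\le\E Q+\diam S\cdot\Pr(t>\kappa-2)\le\E Q+k\delta\,e^{-(\kappa-2)^2/2}=\E Q+\delta/2 .
\]
Adding the bounds for $s$ and $v$ proves \eqref{eq:move}.
\end{proof}

\begin{lem}[Perturbed routine]\label{lem:local}
For every potential $\Psi$, node $i$ can satisfy \eqref{eq:L1} with $\epsilon_0=4L\delta_J$, satisfy \eqref{eq:L2}, and learn $f_i(y_i)$, using $3+b\lceil\log_22J\rceil$ queries.
\end{lem}

\begin{proof}
We drop the index $i$ and identify a vector $\mu$ with the linear function $\ip\mu\cdot$. For a model $h$ define
\[
V(h,\mu)=\frac1a\big[\V(\Psi+a(h-\mu))-\V(\Psi)\big]+\min_\X(\mu+q).
\]
Let $h_1$ be the tangent of $f$ at any point of $\X$, and let $I=2+b\lceil\log_22J\rceil$. For $j\le I$, let $\mu_j$ maximize $V(h_j,\cdot)$ over $\|\mu\|\le L$, with maximum $V_j$, and put
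\[
u_j=\Pi(\Psi+a(h_j-\mu_j)),\qquad y_j=\argmin_\X(\mu_j+q).
\]
For $j<I$, query $f$ at $u_j$ and let $h_{j+1}$ be the maximum of $h_j$ and the new tangent.

The minimizers defining $u_j$ and $y_j$ are almost surely unique and lie in the bounded set $\X$. By Danskin's theorem and dominated convergence, $V(h_j,\cdot)$ has gradient $y_j-u_j$ at $\mu_j$. Optimality over the ball gives $\ip{\mu_j}{y_j-u_j}=L\|y_j-u_j\|$. Thus, for $j<I$, the known number
\[
U_j=f(u_j)+\ip{\mu_j}{y_j-u_j}+q(y_j)
\]
is at least $f(y_j)+q(y_j)$.

Now change the model while keeping $\mu_j$ fixed. Let $V_j'=V(h_{j+1},\mu_j)\le V_{j+1}$. Let $u'$ be the random minimizer of $\Psi+a(h_{j+1}-\mu_j)+\psi$. We have $\E(\Psi+\psi)(u')\ge\V(\Psi)$, and $h_{j+1}$ dominates the tangent at $u_j$. Hence
\begin{equation}\label{eq:tangent}
V'_j\ge\E(h_{j+1}-\mu_j)(u')+\ip{\mu_j}{y_j}+q(y_j)\ge U_j-2L\|\E u'-u_j\| .
\end{equation}
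Because $h_{j+1}\ge h_j$, Lem.~\ref{lem:move} gives $\|\E u'-u_j\|\le\delta_J(1+2Ja(V_j'-V_j))$. As $4L\delta_JJa=b$, we obtain
\[
U_j-V_{j+1}\le2L\delta_J+b(V_{j+1}-V_j).
\]
Let $U=\min_{j<I}U_j$ and $\Gamma_j=U-V_j-2L\delta_J$. The last inequality implies $\Gamma_{j+1}\le\frac b{b+1}\Gamma_j$. By \eqref{eq:tangent} and \eqref{eq:diam}, $\Gamma_2\le2L\diam\X\le4LJ\delta_J$. Since $(\frac b{b+1})^b\le\frac12$, we get $\Gamma_I\le2L\delta_J$, that is, $U\le V_I+4L\delta_J$.

Output the point $y_j$ that attains $U$, the model $\check f=h_I$, and
\[
\ell=\mu_I+\frac1a\big[\V(\Psi+a(h_I-\mu_I))-\V(\Psi)\big].
\]
Then \eqref{eq:L2} holds by construction. Also $\min_\X(\ell+q)=V_I$, which gives \eqref{eq:L1}. One more query yields $f(y_j)$.
\end{proof}

\noindent{\bf The plain routine.}
This is the dual conditional gradient method \cite{bach}. Again drop the index $i$, and let $\ell_1$ be any tangent of $f$. Let $u_j$ minimize $\ell_j+q$ over $\X$, with minimum $V_j$. For $j<N$, query $u_j$ to obtain a tangent $t_j$ and the value $U_j=f(u_j)+q(u_j)$. Set $\ell_{j+1}=(1-\alpha_j)\ell_j+\alpha_jt_j$ with $\alpha_j=2/(j+1)$. Then $\ell_j\le f$ and $t_j-\ell_j$ is $2L$-Lipschitz, so strong convexity of $q$ gives
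\[
V_{j+1}\ge V_j+\alpha_j(U_j-V_j)-2\alpha_j^2L^2/\rho .
\]
With $U=\min_{j<N}U_j$, induction yields $U-V_j\le8L^2/(\rho(j+1))$ for $2\le j\le N$. The best queried point and $\ell_N$ therefore satisfy \eqref{eq:L1}.

\smallskip\noindent{\bf Recovering a common point.}
Suppose that a probability vector $\pi$ satisfies
\begin{equation}\label{eq:cert}
\sum_k\pi_k\Big[\frac1n\sum_if_i(y_i^k)-\ip\lambda{y^k}\Big]\le f(x^*)+\epsilon\qquad\text{for all }\lambda\in\Lambda .
\end{equation}
Let $\hat x=\sum_k\pi_k\bar y^k$. Choose $g_i\in\partial f_i(\hat x)$ with $\|g_i\|\le L$ and put $\lambda_i=g_i-\bar g$. Then $\lambda\in\Lambda$, and
\[
\sum_k\pi_k\ip\lambda{y^k}=\sum_k\pi_k\frac1n\sum_i\ip{g_i}{y_i^k-\hat x}.
\]
By convexity, the left side of \eqref{eq:cert} is at least $f(\hat x)$. So \eqref{eq:cert} implies $f(\hat x)-f(x^*)\le\epsilon$.

\smallskip\noindent{\bf The private mode.}
By \eqref{eq:L2}, $\V(\Psi_i)$ keeps its initial value $\V(0)\ge0$. At the end we thus have $0\le\Psi_i(x^*)+2$. Since $\check f_i^k\le f_i$, this gives
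\begin{equation}\label{eq:claims}
\frac1K\sum_k\ell_i^k(x^*)\le f_i(x^*)+\frac2{aK}=f_i(x^*)+8L\delta_J .
\end{equation}

Consider one round, and mark the updated variables by $+$. From \eqref{eq:L1} and strong convexity,
\[
f_i(y_i)+q_i(y_i)+\tfrac\rho2\|x^*-x_i\|^2\le\ell_i(x^*)+q_i(x^*)+4L\delta_J .
\]
Let $Y=(y_i-\bar y)_i$, so that $\nu^+=\nu-\rho Y$. For $\lambda\in\Lambda$,
\[
\ip{\nu-\lambda}y=\frac{\|\nu-\lambda\|^2-\|\nu^+-\lambda\|^2}{2\rho}+\frac\rho2\|Y\|^2,\qquad\|Y\|^2\le\frac1n\sum_i\|y_i-z\|^2 .
\]
Average the first inequality over $i$, and use these two relations together with $\bar\nu=0$ and $z^+=\bar x$. This yields
\begin{align}
\frac1n\sum_if_i(y_i)-\ip\lambda y\le{}&\bar\ell(x^*)+4L\delta_J+\frac\rho2\big(\|x^*-z\|^2-\|x^*-z^+\|^2\big)\nonumber\\
&+\frac1{2\rho}\big(\|\nu-\lambda\|^2-\|\nu^+-\lambda\|^2\big).\label{eq:telescope}
\end{align}
Take $\rho=L/R$, average over the rounds and apply \eqref{eq:claims}. We obtain \eqref{eq:cert} with uniform weights and $\epsilon=12L\delta_J+LR/K$, which proves \eqref{eq:A}.

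\smallskip\noindent{\bf The averaged and relayed modes.}
If some $C_k$ is empty, then $\max_{l\le k}H_l>-\epsilon$ on the compact convex set $C_0$. The minimax theorem provides the vector $\pi$ required by the algorithm. Evaluating at $x=x^*$ gives \eqref{eq:cert}. It remains to choose $\epsilon$ so that $C_K$ must be empty.

Suppose that $C_K\ne\emptyset$. Then $0\le\V(\Psi^0)\le\dots\le\V(\Psi^K)\le5/2$, so some round $k$ has
\[
\Delta=\V(\Psi^k)-\V(\Psi^{k-1})\le\frac5{2K}.
\]
Let $(x^+,\lambda^+)$ be the random minimizer over $C_k$, and let $(z^+,\nu^+)$ be its mean. Let $(z,\nu)$ be the pair used in round $k$. Lem.~\ref{lem:move} and strong convexity in $\lambda$ give
\begin{equation}\label{eq:small}
\|z^+-z\|\le6\delta_K,\qquad\|\nu^+-\nu\|^2\le2L^2\Delta\le5L^2/K .
\end{equation}

In the relayed mode, \eqref{eq:L2} and $\Psi^{k-1}\le\Psi^k$ imply
\[
\V(\Psi^{k-1})\le\E\big[\Psi^{k-1}+\psi+a(\check f_i-\ell_i)\big](x^+)\le\V(\Psi^k)+a\big[\E\check f_i(x^+)-\ell_i(z^+)\big].
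\]
Thus $\E\check f_i(x^+)\ge\ell_i(z^+)-\epsilon_1$ with $\epsilon_1=5/(2aK)=10L\delta_J$. In the averaged mode the same holds with $\epsilon_1=0$.

Now apply \eqref{eq:L1} at the point $z^+$, and use $\bar\nu=\bar\nu^+=0$:
\begin{align*}
-\epsilon\ge\E H_k(x^+,\lambda^+)&\ge\frac1n\sum_i\big[q_i(y_i)-q_i(z^+)\big]+\ip{\nu^+}y-\epsilon_0-\epsilon_1\\
&=\frac1n\sum_i\Big[\frac\rho2\|y_i-z\|^2+\ip{\nu_i^+-\nu_i}{y_i-z}\Big]-\frac\rho2\|z^+-z\|^2-\epsilon_0-\epsilon_1\\
&\ge-\frac{\|\nu^+-\nu\|^2}{2\rho}-\frac\rho2\|z^+-z\|^2-\epsilon_0-\epsilon_1 .
\end{align*}
By \eqref{eq:small},
\begin{equation}\label{eq:contra}
\epsilon\le\frac{5L^2}{2\rho K}+\frac{18\rho R_K^2}K+\epsilon_0+\epsilon_1 .
\end{equation}

In the relayed mode take $\rho=L/(3R_K)$. The right side of \eqref{eq:contra} is then $13.5LR_K/K+14L\delta_J$. Choosing $\epsilon$ equal to the bound in \eqref{eq:C} gives a contradiction.

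In the averaged mode let $N'=\min\{K,N\}$ and $\rho=(L/R_K)\sqrt{K/N'}$. The right side is at most $28.5LR_K/\sqrt{KN'}$. Choosing $\epsilon=29LR_K/\sqrt{KN'}$ gives a contradiction and proves \eqref{eq:B}.

\smallskip\noindent{\bf Communication in the averaged mode.}
The constraints involve $\lambda$ only through $\|\lambda\|$ and the products $\ip\lambda{Y^l}$, where $Y^l=(y_i^l-\bar y^l)_i$. Projecting $\lambda$ onto the span of the $Y^l$ preserves feasibility and does not increase its norm. All computations therefore take place in this span. They depend only on the affine functions $\frac1n\sum_i[\ell_i^l-f_i(y_i^l)]$ and on the Gram matrix of the $Y^l$.

In round $k$ the nodes obtain the new data by averaging the $d+1$ coefficients of $\ell_i^k-f_i(y_i^k)$, the vector $y_i^k$, and the $k$ numbers $\ip{y_i^k}{y_i^l}$ for $l\le k$. Breaking ties by a common rule, they find the same $z$, the same $\pi$, and the same coefficients in $\nu=\sum_lc_lY^l$. Node $i$ then forms $\nu_i$ from its own past points. \qed

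\subsection*{Appendix B: Proof of Lem.~\ref{lem:tree}}

Fix a breadth-first spanning tree and split the coordinates into batches of size $m$. A node at depth $j$ broadcasts batch $l$ of its subtree sum in slot $l+D-j$. The root returns the result by a similar pipeline. Summing vectors of length $d'$ thus takes at most $2(D+\lceil d'/m\rceil)$ slots.

By \eqref{eq:radius}, $\sqrt kR_k$ is nondecreasing in $k$, so
\begin{equation}\label{eq:mono}
R_k\le\sqrt{k'/k}\,R_{k'}\qquad\text{for }k\le k' .
\end{equation}
In each case below, if $T$ is too short for one round, the nodes output the center of $\X$. Its error is at most $LR$, which is within the stated bound by \eqref{eq:diam}.

In the private mode take $b=\lceil\tau/\log_2T\rceil$. A round lasts $O(\tau+\log T)$ slots, so we may take $K\asymp T/(\tau+\log T)$ and $J\asymp T/\log T$, with $J\le T$. By \eqref{eq:mono}, $R_J/\sqrt J=O(R_T\log T/\sqrt T)$. By \eqref{eq:diam}, this quantity also bounds $R\log T/T$. Hence \eqref{eq:A} gives \eqref{eq:timeA}.

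In the averaged mode take $N=2\tau$ and $K=\lfloor T/(6\tau)\rfloor\le d$. A round needs at most four vector averages, so it fits in $6\tau$ slots. Then \eqref{eq:B} and \eqref{eq:mono} give \eqref{eq:timeB}.

In the relayed mode, distributing all the models amounts to summing vectors of length $O(nNd)$ with disjoint supports. For $m\ge nd$ this takes $O(D+N)$ slots. With $b=\lceil D/\log_2T\rceil$ we get $K\asymp T/D'$ and $J\asymp T/\log T$. Then \eqref{eq:C} and \eqref{eq:mono} give \eqref{eq:timeC}. \qed

\subsection*{Appendix C: Proof of Lem.~\ref{lem:gossip}}

Translate and scale so that the center of $\X$ is $0$ and $L=R=1$. Each node rounds the entries of $x_i$ and $y_i$, and the coefficients of $\ell_i-f_i(y_i)$, to multiples of $u=1/(dT^3)$ before averaging them. It uses the rounded $y_i$ in the Gram entries and in the multipliers. Every number to be averaged is then an integer multiple of $u^2$ of size $O(1)$, and its average is a multiple of $u^2/n$. Once mixing has brought all nodes strictly within $u^2/(2n)$ of the average, each recovers it exactly by rounding.

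After $t$ multiplications by a fixed matrix $P$, the deviation is $O(\sqrt n\,\sigma_2(P)^t)$. This gives the first two values of $\tau$. In the randomized scheme, the expected squared deviation is $O(n\,\sigma_2(\E[P^{k\top}P^k])^t)$. Markov's inequality and a union bound over at most $dT$ scalar averages give the third value.

It remains to bound the effect of the initial rounding. In the averaged mode it changes $H_k$ by $O(T^{-3})$, which is covered by Lem.~\ref{lem:sparse}. In the private mode it preserves $\bar\nu=0$ and changes each update of $z$ and $\nu$ by $O(T^{-3})$. As $\|\nu\|=O(K)$, the right side of \eqref{eq:telescope} grows by $O(T^{-2})$. Forming the output from rounded points and projecting it onto $\X$ costs a further $O(T^{-3})$. Since $R_k\ge1/(2\sqrt k)$ by \eqref{eq:diam}, these errors are absorbed by the bounds. The parameters are chosen as in App.~B. \qed

\subsection*{Appendix D: Proof of Th.~\ref{thm:minimax}}

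\noindent{\bf Upper bound.}
Write $v^{[s]}$ for $v$ with all but its $s$ largest entries in absolute value set to zero. For $\alpha\le\alpha'\le\infty$, each discarded entry is at most $s^{-1/\alpha}\|v\|_\alpha$ in absolute value. Therefore
\begin{equation}\label{eq:stechkin}
\|v-v^{[s]}\|_{\alpha'}\le s^{1/\alpha'-1/\alpha}\|v\|_\alpha .
\end{equation}
With H\"older's inequality this gives $B_p\subset s^{1-1/p}B_1+s^{1/2-1/p}B_2$. Also $W(B_1)\le\sqrt{2\ln2d}$. Let $A=\ln(2k)\ln(2d)$. Take $s=\lceil k/A\rceil$ if $k\ge A$, and use $R_k\le1$ otherwise. In both cases
\[
R_k=O\big((A/k)^{1/p-1/2}\big).
\]
Substituting in \eqref{eq:timeC} proves (i) when $m\ge nd$. Otherwise apply Lem.~\ref{lem:sparse} with $s=\lceil T^{2/(2-p)}\rceil$, which adds $O(LT^{-1/p})$ to the error. Each vector is now a list of $s$ indices and values, so a round still takes $O(D+N)$ slots. For $T=O(D)$ the claim is trivial.

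\smallskip
For (ii) we use random instances. By averaging over its random seed, we may assume that the algorithm is deterministic. Arrange coordinates in $T+2$ layers of $F=\lfloor d/(T+2)\rfloor$ coordinates each, and write $x_{t,j}$ for coordinate $j$ of layer $t$. The hypothesis on $d$ ensures that $F/\ln F\ge C'nT^6$ for a large constant $C'$. The oracle differentiates each maximum at its smallest maximizing index. We prove the two terms of $\mathcal E$ separately; the larger of them is at least $\mathcal E/2$.

\smallskip\noindent{\bf Lower bound, optimization term.}
Let $v_1,\dots,v_{T+1}$ be independent and uniform in $[F]$. Put $h=(T+1)^{-1/p}$ and $\eta=h/(14T)$. Give every node the function $L\phi$, where
\[
\phi(x)=\max_{1\le t\le T+1}\big(-x_{t,v_t}-3t\eta\big).
\]
The point with entries $h$ at the positions $(t,v_t)$ and zeros elsewhere is feasible, so $\min_\X\phi\le-h$.

Consider a modified run in which queries in slot $t$ are answered using only the first $t$ pieces. Regard the outputs as queries in slot $T+1$. A query $x$ in slot $t$ is then independent of $(v_l)_{l\ge t}$. Since $\|x\|\le1$, at most $\eta^{-2}$ of its entries exceed $\eta$ in absolute value. So with probability at least $1-n(T+1)/(F\eta^2)\ge1/2$, every query in every slot $t$ satisfies $|x_{l,v_l}|\le\eta$ for all $l\ge t$.

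On this event each piece $l>t$ is strictly below piece $t$, so the modified run coincides with the true run. Every output then has $\phi\ge-(3T+4)\eta\ge-h/2$. The expected error is at least $Lh/4$.

\smallskip\noindent{\bf Lower bound, network term.}
Take disjoint sets $V_0,V_1$ of $\lceil\theta n\rceil$ nodes each, at distance $D_0\ge\theta D$. Let $K=\lceil T/D_0\rceil$ and $h=(K+2)^{-1/p}$. Draw independent uniformly random maps $\sigma_0,\dots,\sigma_K:[F]\to[F]$, and put $v_0=1$ and $v_{t+1}=\sigma_t(v_t)$. Define
\[
\phi_t(x)=\max_j\big(x_{t,j}-x_{t+1,\sigma_t(j)}\big),\qquad
\Phi_0=-x_{0,1}+\sum_{t\text{ even}}\phi_t,\qquad\Phi_1=\sum_{t\text{ odd}}\phi_t .
\]
Terms $\phi_t$ of equal parity involve disjoint layers, so $\Phi_0$ and $\Phi_1$ are $\sqrt{K+3}$-Lipschitz. Nodes in $V_e$ receive $L\Phi_e/\sqrt{K+3}$ for $e=0,1$, and all other nodes receive $0$.

At the feasible point with entries $h$ at the positions $(t,v_t)$, every $\phi_t$ vanishes and $\Phi_0+\Phi_1=-h$. For an arbitrary $x$, choosing $j=v_t$ in $\phi_t$ gives $\Phi_0+\Phi_1\ge-x_{K+1,v_{K+1}}$. Thus an output $\hat x$ has expected error at least
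\begin{equation}\label{eq:gap}
\frac{\theta L}{\sqrt{K+3}}\big(h-\E\hat x_{K+1,v_{K+1}}\big).
\end{equation}

We show that $v_{K+1}$ stays almost uniform. Let the oracle reveal the maximizing pairs $(j,\sigma_t(j))$, which determine its answer. The list of all answers has entropy at most $B=2nT(K+1)\ln F$, and it determines every output. Split time into $K$ blocks of at most $D_0$ slots. An answer on one side cannot influence a query on the other side in the same block. The answers of a side in a block are therefore a function of its own maps and of the answers in earlier blocks.

Let $Z_k$ consist of $v_0,\dots,v_k$ and the answers in the first $k$ blocks. Fixing $Z_k$ imposes separate conditions on the even maps and on the odd maps. These two families are therefore independent given $Z_k$. Let $e_k$ be the expected total variation distance between the law of $v_{k+1}$ given $Z_k$ and the uniform law. Then $e_0=0$.

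Fix $k<K$. Let $\alpha$ denote the answers in block $k+1$ on the side that holds $\sigma_{k+1}$, and let $\alpha'$ denote those on the other side. Given $Z_k$, the pair $(\alpha',v_{k+1})$ is independent of $(\alpha,\sigma_{k+1})$. Let $d_j$ be the total variation distance from uniform of the law of $\sigma_{k+1}(j)$ given $(Z_k,\alpha)$. By this independence,
\[
e_{k+1}=\E d_{v_{k+1}}\le e_k+\frac1F\sum_j\E d_j .
\]
The values $\sigma_{k+1}(j)$ are independent of one another and of $v_0,\dots,v_k$. Their mutual informations therefore satisfy
\[
\sum_jI(\sigma_{k+1}(j);Z_k,\alpha)\le I(\sigma_{k+1};Z_k,\alpha)\le B .
\]
The inequalities of Pinsker and Jensen give $e_{k+1}\le e_k+\sqrt{B/(2F)}$.

Since $\hat x$ is a function of $Z_K$ and $\|\hat x\|\le1$,
\[
\E\hat x_{K+1,v_{K+1}}\le F^{-1/2}+2K\sqrt{B/(2F)}\le h/2 .
\]
The last step uses $K\le T$, $h\ge1/(3T)$ and the size of $F$. Finally $K\le2T/(\theta D)$, so \eqref{eq:gap} is at least $c_\theta L(D/T)^{1/p+1/2}$. \qed

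\subsection*{Appendix E: Proof of Lem.~\ref{lem:sparse}}

Define $C_k$ by the constraints $\tilde H_k\le-\epsilon-\eta$. Then $H_k\le-\epsilon$ on $C_k$, so the proof of \eqref{eq:contra} is unchanged and some $C_k$ is empty. The resulting weights satisfy $\sum_l\pi_lH_l\ge-\epsilon-2\eta$. This is \eqref{eq:cert} with $\epsilon+2\eta$ in place of $\epsilon$.

For the second claim, let $1/p+1/p'=1$. By \eqref{eq:stechkin}, for $x,y\in B_p$ and $\|g\|\le L$,
\[
|\ip{g-g^{[s]}}x|\le\|g-g^{[s]}\|_{p'}\le Ls^{1/2-1/p},\qquad\|y-y^{[s]}\|\le s^{1/2-1/p}.
\]
Keeping the constant term of each tangent, we may therefore take $\eta=2Ls^{1/2-1/p}$. Forming the output from the sparsified points and projecting it onto $\X$ costs at most $Ls^{1/2-1/p}$ more. \qed

\subsection*{Appendix F: Proof of Lem.~\ref{lem:norm}}

Let $\delta=r/\sqrt K+\kappa_KW(S)/K$. In the definition of $\psi^K_\xi$, use this $\delta$, and replace $\|x-s\|^2/2$ by $\psi_0(x-s)$ with the constraint $x-s\in Y$. Take $\psi=\psi^K_\xi$ alone. The proof of Lem.~\ref{lem:move} gives $\E\psi\le1$ and \eqref{eq:move} in the norm $\|\cdot\|_\circ$. Indeed, the bound on $v'-v$ uses only strong convexity, and the bound on $s'-s$ holds in the larger Euclidean norm.

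Start from $C_0=\X$. In round $k$, let $z_k$ be the center of the indicator potential of $C_{k-1}$, and let $\bar g_k$ be the average subgradient at $z_k$. Put
\[
C_k=C_{k-1}\cap\{x:\ip{\bar g_k}{x-z_k}\le-4L\delta\}.
\]
Suppose that $C_K$ is nonempty. Since $z_{k+1}\in C_k$, every step satisfies $\|z_{k+1}-z_k\|_\circ\ge4\delta$. But some step has $\Delta\le1/K$, and so has length at most $3\delta$ by \eqref{eq:move}. This is a contradiction, so some $C_k$ is empty.

The minimax theorem now gives weights with $\sum_l\pi_l\ip{\bar g_l}{z_l-x}\le4L\delta$ on $\X$. By convexity, $\sum_l\pi_lz_l$ has error at most $4L\delta$. \qed

\end{document}
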